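# Tight Regret Bounds for Contextual Conservative Interleaving Bandits with General Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual conservative interleaving bandit, a learner plays $k$ arms per round, of which at most $m$ may be worse than their counterparts in a baseline set. The existing algorithm requires a strongly base-orderable matroid together with its exchange bijections. We give a polynomial-time algorithm that works for every matroid, needs only an independence oracle, and has smaller regret. For large arm sets, it saves a factor $\sqrt{\log T}$ in the gap-independent bound and removes the horizon $T$ from the gap-dependent bound. We also prove stronger lower bounds. For oblivious instances, in a broad parameter range, they match both upper bounds up to absolute constants, including all logarithmic factors.

## 1. Introduction

A bandit algorithm learns by trying actions whose rewards are uncertain. In contextual combinatorial semi-bandits, it tries several arms at once, and the available arms change between rounds. Conservative variants also require the learner to stay close to the performance of a baseline.

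Takemura (2023) combined these features in the *contextual conservative interleaving bandit* (CCIB) problem. With $N$ arms, dimension $d$, gap $\Delta$ and failure probability $\delta$, Theorem 5.1 of that paper bounds the regret of the GCW algorithm by the regret of a base algorithm plus

$$O\Big(\min\Big\{k\sqrt{dT\nu_0\iota_0/m},\ \frac{kd\nu_0\iota_0}{m\Delta}\Big\}+kd\nu_0\Big),$$

where $\nu_0=\log(kT)$ and $\iota_0=\min\{\log(NkT/\delta),\,d\log(kT/\delta)\}$. The feasible sets must be the bases of a strongly base-orderable matroid, a class that excludes even the spanning trees of $K_4$. The exchange bijections must also be supplied. The paper leaves three questions open: computing the bijections, handling general matroids, and handling nonlinear rewards.

We strengthen this theorem as follows (see Table 1).

- **All matroids.** Theorem 5.1 below allows arbitrary time-varying matroids and uses $O(N\log T)$ independence queries per round. This answers the second question and removes the need for the first. Corollary 5.6 answers the third for symmetric monotone Lipschitz rewards.
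- **Smaller regret.** For oblivious instances with independent noise, $d\log(kT/\delta)$ in $\iota_0$ becomes $d+\log(\log(mT)/\delta)$. The gap-dependent and additive terms stay bounded as $T\to\infty$.
- **Matching lower bounds.** Theorem 6.1 determines the minimax regret up to a constant when $m\le k/2$, $N\ge2k$, the horizon is polynomially large, and either $\delta\le m/k$ or $d\ge C\log(k/m)$.

*Table 1.* Orders of regret for unrestricted $N$ and constant $\delta$, when iterated logarithms are $O(d)$. The lower bounds of Takemura (2023) concern a constraint in expectation.

| | Matroids | Gap-independent | Gap-dependent | Additive |
|---|---|---|---|---|
| Takemura (2023), upper | strongly base-orderable | $kd\sqrt{T/m}\,\log(kT)$ | $\frac{kd^2}{m\Delta}\log^2(kT)$ | $kd\log(kT)$ |
| **Theorem 5.1** | all | $kd\sqrt{(T/m)\log(mT)}$ | $\frac{kd^2}{m\Delta}\log\frac4\Delta$ | $kd$ |
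| **Theorem 6.1** (lower) | uniform | $kd\sqrt{(T/m)\log(mT)}$ | $\frac{kd^2}{m\Delta}\log\frac4\Delta$ | |
| Takemura (2023), lower | uniform | $k\sqrt{dT/m}$ | $\frac{kd}{m\Delta}$ | |

GCW computes two bases and then mixes them, which is why it needs simultaneous exchanges. Our algorithm first commits to at most $m$ exploratory arms, at successively finer levels of accuracy, and then completes them to a base safely. The main step of the analysis shows that the committed arms remain nearly optimal in this completion.

For the lower bounds, the difficulty is that a learner who takes a successful risk starts collecting $k$ informative samples per round instead of $m$. These samples also reveal information about later rounds. We show that a safe learner can rarely reach this state.

## 2. Related Work

### 2.1. Conservative Bandits

Constraints on cumulative reward were studied by Wu et al. (2016) and Kazerouni et al. (2017). Khezeli & Bitar (2020) and Moradipari et al. (2020) imposed stage-wise constraints on a fixed convex action set. Katariya et al. (2019) introduced the interleaving constraint for a fixed exchangeable family. From them we take the rule of scoring baseline arms optimistically and other arms pessimistically. From Takemura (2023), the closest work, we take the idea of charging a round's regret to its most uncertain played arms.

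### 2.2. Contextual Linear Bandits and Semi-Bandits

Unconstrained contextual semi-bandits were analyzed by Qin et al. (2014) and Takemura et al. (2021). Splitting the data into independent levels is due to Auer (2002) and Chu et al. (2011). Li et al. (2019) summed the level sizes geometrically, and He et al. (2021) and Zhang et al. (2023) bounded them independently of $T$. Jin (2026) showed that $\widetilde O(\sqrt{dT})$ regret is impossible for adaptively chosen arm sets, so our sharpest bound needs some form of obliviousness.

Our lower bound builds on the multiscale idea of Li et al. (2019). It also uses a Gaussian-mixture inequality in the style of Kakade & Ng (2004), which Oh & Lee (2026) combined with a binary code to prove an unconstrained $\Omega(d^2/\Delta)$ bound.

## 3. Problem Setting

### 3.1. Contextual Conservative Interleaving Bandits

Let $N\ge2$ and $1\le m\le k$. Round $t\in[T]$ presents features $x_t(i)\in\mathbb R^d$ for $i\in[N]$, a rank-$k$ matroid on $[N]$ with set of bases $\mathcal S_t$, and a baseline $B_t\in\mathcal S_t$. The learner plays $I_t\in\mathcal S_t$ and sees $r_t(i)=\mu_t(i)+\eta_t(i)$ for $i\in I_t$, where $\mu_t(i)=\theta^\top x_t(i)$. The performance constraint asks for a bijection $\rho_t:I_t\to B_t$ with

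$$\big|\{i\in I_t:\mu_t(i)<\mu_t(\rho_t(i))\}\big|\le m.\tag{1}$$

Write $\mu_t(I)=\sum_{i\in I}\mu_t(i)$. The regret is $R(T)=\sum_t\big(\max_{I\in\mathcal S_t}\mu_t(I)-\mu_t(I_t)\big)$. The gap $\Delta$ is the largest number in $(0,1]$ such that every suboptimal base, in every round, loses at least $\Delta$. By Theorem A.1, it is at least the pairwise gap used by Takemura (2023).

We write $\operatorname{span}$ for matroid closure and $\|x\|_V=\sqrt{x^\top Vx}$. Logarithms are natural unless a base is shown.

### 3.2. Assumptions

We assume $\mu_t(i)\in[0,1]$ and, after rescaling, $\|x_t(i)\|_2\le1$ and $\|\theta\|_2\le M$ for a known $M\ge1$. Matroids are accessed through independence oracles. We consider two models, with $\sigma$ known.

- **Oblivious model.** Features, matroids and baselines are fixed in advance. The noises $\eta_t(i)$ are independent and $\sigma$-sub-Gaussian.
- **Adaptive model.** Features, matroids and baselines may depend on the past. Each observed noise is $\sigma$-sub-Gaussian conditionally on everything before it, with the arms of a round ordered by index.

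Two remarks concern the comparison with Takemura (2023). First, the noise assumption there is of martingale type and conditions only on earlier rounds' noises. The self-normalized inequality used in that analysis also needs conditioning within a round, as in our adaptive model. Second, the $\log N$ branch of Lemma 5.3 there applies Azuma's inequality with coefficients that depend on later choices. We do not use that lemma. Our analysis proves the $\log N$ rate in the oblivious model.

## 4. Proposed Algorithm

For $\delta\in(0,1)$ and $\varepsilon\in(0,1]$, define

$$\nu(\varepsilon)=\log\frac{4M}{\varepsilon},\qquad
\iota(\varepsilon)=\begin{cases}\log(\nu(\varepsilon)/\delta)+\min\{d,\log(NT)\}&\text{(oblivious)},\\ \log(1/\delta)+d\,\nu(\varepsilon)&\text{(adaptive)}.\end{cases}$$

There are $S=\lceil\log_2(2T)\rceil$ levels. Put $\varepsilon_s=2^{-s}$ and, for $s\ge1$,

$$\nu_s=\nu(\varepsilon_s),\quad \iota_s=\iota(\varepsilon_s),\quad w_s=m+\frac{1600\sigma^2\iota_s}{\varepsilon_s^2},\quad \lambda_s=\frac{w_s\varepsilon_s^2}{16M^2}.$$

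Within a round, the algorithm keeps a set $J$ of *committed* arms, a disjoint set $E$ of *active* arms, and an interval $[\check r(i),\hat r(i)]$ for each arm. Arms outside $J\cup E$ are *discarded*.

The subroutine $\mathrm{Greedy}(X)$ gives an active arm the weight $\omega(i)=\hat r(i)$ if $i\in X$, and $\omega(i)=\check r(i)$ otherwise. Starting from a copy of $J$, it scans $E$ by nonincreasing weight, breaking ties by index, and adds each arm that preserves independence.

**Algorithm 1** (Commit and complete). Initialize $V_s=\lambda_s\mathbf I$ and $b_s=0$ for $s\in[S]$. In round $t$:

1. Set $J=\emptyset$, $E=[N]$, all intervals to $[0,1]$, and $J_{t,s}=\emptyset$ for all $s$.
2. For $s=1,\dots,S$:
   - (a) Let $U=\{i\in E:\|x_t(i)\|^2_{V_s^{-1}}>1/w_s\}$ and $A=\mathrm{Greedy}(U)$.
   - (b) Let $J_{t,s}$ be the $\min\{|A\cap U|,\,m-|J|\}$ lowest-indexed arms of $A\cap U$. Move them from $E$ to $J$. If $|J|=m$, go to step 3.
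   - (c) Set $E\leftarrow E\setminus U$.
   - (d) For $i\in E$, replace $\check r(i)$ and $\hat r(i)$ by the projections of $x_t(i)^\top V_s^{-1}b_s\mp\varepsilon_s/2$ onto the current interval of $i$.
3. Play $I_t=\mathrm{Greedy}(B_t)$.
4. For each $s$ and $i\in J_{t,s}$, add $x_t(i)x_t(i)^\top$ to $V_s$ and $r_t(i)x_t(i)$ to $b_s$.

A round makes at most $S+1$ greedy calls. With rank-one updates of the inverses, it takes $O(N\log(2T))$ oracle queries and $O(N(d^2+\log N)\log(2T))$ arithmetic operations.

The following lemma shows that discarding loses nothing.

**Lemma 4.1.** *Every greedy call returns a base $A\supseteq J$. Let $i\in A\setminus J$ and $f\notin\operatorname{span}(A-i)$. Then either $f$ is active and $\omega(f)\le\omega(i)$, or $f$ is discarded and $\hat r(f)\le\omega(i)$.*

*Proof.* We claim that $J$ is always independent and that every discarded arm $e$ satisfies

$$e\in\operatorname{span}\big(J\cup\{j\in E:\check r(j)\ge\hat r(e)\}\big).\tag{2}$$

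Step (b) keeps $J$ inside the independent set $A$. Steps (b) and (d) can only enlarge the set in (2).

Step (c) is reached only if all of $A\cap U$ has been committed. A newly discarded arm $f\in U\setminus A$ was rejected by the greedy scan. It is therefore spanned by committed arms and arms of $A\setminus U$ with $\check r(j)\ge\hat r(f)$, which is (2) for $f$. If $f$ belonged to the set in (2) for an older discarded arm $e$, then $\hat r(f)\ge\check r(f)\ge\hat r(e)$. So the new set for $e$ spans $f$, and (2) persists.

By (2), $J\cup E$ spans the matroid, so $A$ is a base. Now let $f\notin\operatorname{span}(A-i)$, which implies $f\notin J$. If $f$ is active, it was not scanned before $i$, so $\omega(f)\le\omega(i)$. If $f$ is discarded, (2) gives an active $j\notin\operatorname{span}(A-i)$ with $\hat r(f)\le\check r(j)\le\omega(j)\le\omega(i)$. ∎

## 5. Regret Analysis

**Theorem 5.1.** *In either model, and for arbitrary matroids, the following holds with probability at least $1-\delta$. Algorithm 1 satisfies (1) in every round, and for all $\varepsilon\in(0,1]$,*

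$$R(T)=O\Big(kT\varepsilon\,\mathbb 1(\varepsilon>\Delta)+\frac{\sigma^2kd\,\nu(\varepsilon)\iota(\varepsilon)}{m\varepsilon}+kd\log(4M)\Big),\tag{3}$$

*with an absolute implied constant. In particular, let $\sigma,M=O(1)$, $\nu=\nu(1/\sqrt{mT})$ and $\iota=\iota(1/\sqrt{mT})$. Then*

$$R(T)=O\Big(\min\Big\{k\sqrt{dT\nu\iota/m},\ \frac{kd\,\nu(\Delta)\iota(\Delta)}{m\Delta}\Big\}+kd\Big).\tag{4}$$

The algorithm does not know $\Delta$. In the adaptive model, (4) extends the $d\log(kT/\delta)$ branch of the earlier bound to all matroids, and its gap-dependent term is still free of $T$.

We use two statistical lemmas, proved in Appendix B.

**Lemma 5.2.** *On every run, $\sum_t|J_{t,s}|\le6d\nu_sw_s$ and $\det V_s\le\lambda_s^de^{4d\nu_s}$ for all $s$.*

**Lemma 5.3.** *With probability at least $1-\delta$, we have $\mu_t(i)\in[\check r(i),\hat r(i)]$ for all $i$ throughout every round $t$.*

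For the rest of this section we work on this event.

### 5.1. Regret by Committed and Conservative Choices

Fix a round and number its greedy calls $1,\dots,P$, with outputs $A_1,\dots,A_P=I_t$. Define the *level* of $i\in I_t$ by $p(i)=s$ if $i\in J_{t,s}$, and $p(i)=P$ if $i$ is never committed. The base $A_p$ contains every arm of $I_t$ of level at most $p$. At call $p$, all active intervals have length at most $4\varepsilon_p$.

**Lemma 5.4.** *If $i\in I_t$, $e\notin I_t$ and $I_t-i+e$ is a base, then $\mu_t(e)-\mu_t(i)\le16\varepsilon_{p(i)}$.*

*Proof.* Fix $e$ and let $K$ be the unique circuit in $I_t+e$. The arms $i$ in question are those of $K-e$. We use downward induction on $p=p(i)$.

We have $i\in\operatorname{span}(K-i)$ but $i\notin\operatorname{span}(A_p-i)$. So some $f\in K-i$ lies outside $\operatorname{span}(A_p-i)$. Lemma 4.1 at call $p$ gives

$$\mu_t(f)\le\omega(i)+4\varepsilon_p\le\mu_t(i)+8\varepsilon_p.$$

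Since $f\notin A_p$, either $f=e$ or $p(f)>p$. In the first case we are done. In the second, induction gives $\mu_t(e)\le\mu_t(f)+16\varepsilon_{p+1}\le\mu_t(i)+16\varepsilon_p$. ∎

*Proof of (3) and (4).* Let $\varphi(s)=\varepsilon_s\mathbb 1(\varepsilon_s>\varepsilon/32)$ and $\Phi_t=\sum_{i\in I_t}\varphi(p(i))$. Let $g_t$ be the regret of round $t$, and choose an optimal base $I^*$ minimizing $h=|I_t\setminus I^*|$. Theorem A.1 for the pair $(I_t,I^*)$ and Lemma 5.4 give

$$g_t\le16\Phi_t+\varepsilon h/2.$$

Now apply Theorem A.1 to $(I^*,I_t)$. Each of the $h$ exchanges gives a base closer to $I_t$ than $I^*$ is, hence a suboptimal base. Their losses sum to $g_t$, so $g_t\ge h\Delta$. Therefore

$$g_t\le32\Phi_t+k\varepsilon\,\mathbb 1(\varepsilon>\Delta).$$

If $m$ arms are committed, they have the lowest levels in $I_t$, and so the largest values of $\varphi$. Otherwise every uncommitted arm has level $S+1$, and $\varepsilon_{S+1}\le1/T$. In both cases,

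$$\Phi_t\le\frac km\sum_s\varphi(s)|J_{t,s}|+\frac kT.$$

Lemma 5.2 then yields

$$\sum_t\Phi_t\le k+6kd\sum_{s\ge1}\nu_s\varepsilon_s+\frac{9600\sigma^2kd}{m}\sum_{s\ge1:\,\varepsilon_s>\varepsilon/32}\frac{\nu_s\iota_s}{\varepsilon_s}.$$

The first sum is $O(\log(4M))$. The second is at most $64\,\nu(\varepsilon/32)\iota(\varepsilon/32)/\varepsilon=O(\nu(\varepsilon)\iota(\varepsilon)/\varepsilon)$. This proves (3).

For (4), take $\varepsilon=\Delta$ or $\varepsilon=\sqrt{d\nu\iota/(mT)}\ge1/\sqrt{mT}$. If the latter exceeds one, use $R(T)\le kT$. ∎

### 5.2. Performance Guarantee

The next lemma completes the proof of Theorem 5.1.

**Lemma 5.5.** *Constraint (1) holds in every round.*

*Proof.* Let $J$ be the final committed set. Extend the independent set $J\cup(I_t\cap B_t)$ to a base $B'\subseteq J\cup B_t$. Let $\pi:I_t\setminus B'\to B'\setminus I_t$ be given by Theorem A.1.

For $i\in I_t\setminus B'$ we have $i\notin J\cup B_t$, $\pi(i)\in B_t\setminus I_t$ and $\pi(i)\notin\operatorname{span}(I_t-i)$. Lemma 4.1 at the final call gives

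$$\mu_t(\pi(i))\le\hat r(\pi(i))\le\omega(i)=\check r(i)\le\mu_t(i).$$

Let $\rho_t$ be the identity on $I_t\cap B_t$ and equal to $\pi$ on $I_t\setminus B'$. The remaining arms of $I_t$ lie in $J$, so there are at most $m$ of them. Match them arbitrarily to the remaining baseline arms. ∎

### 5.3. Nonlinear Rewards

**Corollary 5.6.** *Suppose the value of a base $I$ is $F_t((\mu_t(i))_{i\in I})$, where $F_t$ is symmetric, nondecreasing and 1-Lipschitz in $\ell_1$. Then (3) and (4) also bound the regret in these values. The learner need not know $F_t$.*

*Proof.* Let $I^*$ maximize $\mu_t$ and let $I$ be any base. Theorem A.1 for $(I^*,I)$ pairs each arm of $I^*\setminus I$ with an arm of $I\setminus I^*$ whose mean is no larger. Hence $I^*$ also maximizes the nonlinear value, and $I$ loses at most $\mu_t(I^*)-\mu_t(I)$. ∎

## 6. Lower Bounds

**Theorem 6.1.** *There are absolute constants $C,c>0$ with the following property. Consider the oblivious model with $\sigma=M=1$, $d\ge2$, $m\le k/2$, $N\ge2k$, $\delta\le1/4$, and*

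$$T\ge(dk\log(1/\delta))^C,\qquad k/m\le\max\{1/\delta,\,e^{d/C}\}.$$

*Suppose an algorithm satisfies (1) in all rounds with probability at least $1-\delta$ on every instance. Let $\nu,\iota$ be as in (4).*

1. *On some instance, $R(T)\ge ck\sqrt{dT\nu\iota/m}$ with probability at least $1/2$.*
2. *Let $N\ge2^dk$, $0<\Delta\le(dk)^{-C}$ and $T\ge d\nu(\Delta)\iota(\Delta)/(m\Delta^2)$. On some instance with gap at least $\Delta$, $R(T)\ge ckd\,\nu(\Delta)\iota(\Delta)/(m\Delta)$ with probability at least $1/2$.*

*The instances use a uniform matroid and standard Gaussian noise.*

In these ranges the additive $kd$ in (4) is dominated, so both bounds in (4) are optimal up to constants. For example, if $N=2k$, $\delta=1/4$ and $d\ge\log T$, the minimax regret is $\Theta(k\sqrt{dT/m}\,\log T)$.

### 6.1. Construction

Throughout, $C$ is sufficiently large. Let $\bar\varepsilon=T^{-1/4}$ in part 1 and $\bar\varepsilon=125\Delta$ in part 2, so that $\bar\varepsilon\le(dk)^{-C/4}$. Put

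$$\tau=\log(1/\bar\varepsilon),\quad\alpha=\log(\tau/\delta),\quad\beta=\min\{d,\log(NT)\},\quad\kappa=\log(k/m).$$

Then $\tau$ and $\alpha+\beta$ have the orders of $\nu$ and $\iota$ in part 1, and of $\nu(\Delta)$ and $\iota(\Delta)$ in part 2. The hypotheses give $\log2\le\kappa\le\max\{\alpha,\beta/C\}$.

**Three cases.** If $\alpha\ge\beta/C$, set $q=1$ and $\Lambda=\alpha/8$ (Case I). Here $\kappa\le\alpha$. Otherwise set $q=\lfloor\beta/8\rfloor\ge C\kappa/16$ and $\Lambda=q/20$. This is Case II if $N\ge2^{q+1}k$, and Case III if not. In every case $\Lambda=\Theta(\alpha+\beta)$.

Case III cannot occur in part 2. When it occurs, $8q\le\log(NT)\le q+2\log T$, so $2^q\le T^{1/4}$.

Each case has a digit set $\mathcal V\subseteq\{\pm1\}^q$, an offset $a$, and a rule for showing labels.

| Case | $\mathcal V$ | $a$ | Labels shown in a round |
|---|---|---|---|
| I | $\{\pm1\}$ | $0$ | the label $1$ |
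| II | a maximal code with Hamming distances $>q/100$ | $-0.99$ | all of $\mathcal V$ |
| III | $\{\pm1\}^q$ | $0.006$ | one label, cycling through $\{\pm1\}^q$ |

In Case II, maximality and Fact A.5 give $|\mathcal V|\ge2^qe^{-0.06q}$.

**Phases and chains.** Let $\gamma=10^{-3}$, and let $\ell\le1+\kappa$ be the least positive integer with $\gamma^{2\ell}\le m/k$. Form $\lfloor(d-1)/q\rfloor$ disjoint blocks of $q$ coordinates each from the coordinates $2,\dots,d$. Each block has $G=\lfloor\tau/(4\ell\log1000)\rfloor\ge1$ *chains*. Chain $g\in\{0,\dots,G-1\}$ consists of the integer scales $s$ with $2g\ell\le s<(2g+1)\ell$. All these scales satisfy $\gamma^{-s}\le\bar\varepsilon^{-1/2}$.

A *phase* is a pair $(j,s)$ of a block and one of these scales. There are $H=\Theta(d\tau/q)$ phases, with constants independent of $C$, and $H\le d\tau/q$. Each phase lasts $n$ rounds. Phases run block by block, in increasing order of scale. We will choose $n$ and a signal size $\varepsilon$ such that

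$$\varepsilon\le\bar\varepsilon,\qquad4mn\varepsilon^2\le q\Lambda,\qquad nH\le T,\qquad 2^q\mid n\ \text{ in Case III}.\tag{5}$$

**Parameter and features.** Each phase draws an independent uniform *digit* $v_{j,s}\in\mathcal V$. Unused scales have $v_{j,s}=0$. Let $\theta_1=1/2$, let block $j$ of $\theta$ be $\frac1{2\sqrt d}\sum_s\gamma^sv_{j,s}$, and let all other coordinates vanish. Then $\|\theta\|_2\le1$.

Any $k$ arms are feasible. For each label $u$ shown in a round of phase $(j,s)$, there are $k$ identical *challenger* arms. Their feature has block $j$ equal to $2\sqrt d\,\varepsilon\gamma^{-s}u/q$, first coordinate

$$\frac12+2\varepsilon\Big(a-\frac1q\sum_{r<s}\gamma^{r-s}\langle u,v_{j,r}\rangle\Big),$$

and zeros elsewhere. All other arms are *default* arms, with feature $(1/2,0,\dots,0)$ and mean $1/4$. The baseline consists of $k$ of them. After the last phase, all arms are default arms.

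A challenger's feature is within distance $8\sqrt{d\bar\varepsilon}\le1/2$ of the default feature, so its norm is at most one. Its *advantage*, meaning its mean minus $1/4$, is

$$\varepsilon\Big(a+\frac1q\sum_{r\ge s}\gamma^{r-s}\langle u,v_{j,r}\rangle\Big)=\varepsilon\Big(a+\frac{\langle u,v_{j,s}\rangle}{q}+\zeta\Big),\qquad|\zeta|\le0.002.\tag{6}$$

So all means lie in $[0,1]$. Constraint (1) says that at most $m$ played arms have negative advantage.

In Case I, the advantage has the sign of the digit and magnitude at least $0.998\varepsilon$. In Case II, it is at least $0.008\varepsilon$ for $u=v_{j,s}$ and negative for all other labels. In both cases the gap is at least $\varepsilon/125$.

### 6.2. Proof of Theorem 6.1

A round is *bold* if more than $3m/2$ challengers are played. A chain *escapes* at the first round in which one of its phases has accumulated more than $nm/k$ bold rounds. Let $\mathsf{Safe}$ be the event that (1) always holds. Appendix C proves the following lemma.

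**Lemma 6.2.** *Under (5), the fraction $F$ of chains that escape satisfies $\mathbb E[F\,\mathbb 1(\mathsf{Safe})]\le1/100$.*

Call a phase *profitable* if at least $3n/4$ of its rounds show a label with advantage at least $0.002\varepsilon$. Every phase is profitable in Case II. The same holds in Case III, since by Hoeffding's inequality at least three quarters of the labels satisfy $\langle u,v_{j,s}\rangle\ge-0.002q$. In Case I, phases with digit $+1$ are profitable. There are at least $H/4$ of them, except with probability $e^{-H/8}\le0.1$.

By Markov's inequality, $\mathbb P(F>1/8)\le\delta+0.08$. So with probability at least $1/2$, at least $H/8$ profitable phases lie in chains that never escape. Each of these phases has at least $n/4$ rounds that are not bold and show a label with advantage at least $0.002\varepsilon$. In such a round, the learner plays at least $k-3m/2\ge k/4$ default arms, whereas the optimum plays $k$ copies of the best label. Thus

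$$R(T)=\Omega(k\varepsilon nH)\quad\text{with probability at least }1/2.\tag{7}$$

By averaging, (7) holds for some fixed choice of digits, which is an oblivious instance.

For part 1, take the largest $n$ allowed by the last two conditions of (5). Since $H\le\sqrt T$, we have $nH\ge T/2$. Set $\varepsilon^2=q\Lambda/(4mn)=\Theta(d\tau\Lambda/(mT))$. This is at most $T^{-1/2}$ by the assumption on $T$. Now (7) gives $\Omega(k\sqrt{dT\tau\Lambda/m})$.

For part 2, take $\varepsilon=\bar\varepsilon$ and $n=\lfloor q\Lambda/(4m\varepsilon^2)\rfloor\ge1$. Then $nH\le d\tau\Lambda/(4m\varepsilon^2)\le T$, and the gap is at least $\Delta$. Now (7) gives $\Omega(kd\tau\Lambda/(m\Delta))$. ∎

## 7. Conclusion

Committing to the exploratory arms before choosing the conservative ones gives an efficient CCIB algorithm for every matroid. In the range of Theorem 6.1, its regret is minimax optimal up to a constant.

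Several cases remain open. Our lower bounds do not cover short horizons, $m>k/2$, or $k/m>\max\{1/\delta,e^{d/C}\}$. We also have not determined the optimal regret in the adaptive model, or treated nonlinear rewards beyond Corollary 5.6.

## A. Known Results

**Theorem A.1** (Brualdi, 1969). *For bases $A,A'$ of a matroid, there is a bijection $\pi:A\setminus A'\to A'\setminus A$ such that $A-i+\pi(i)$ is a base for each $i\in A\setminus A'$.*

**Fact A.2** (maximal Hoeffding inequality). *Let $\eta_j$ be independent and $\sigma$-sub-Gaussian, and let $a_j$ be fixed with $\sum_ja_j^2\le1$. Then $\mathbb P\big(\max_n\sum_{j\le n}a_j\eta_j>\sigma\sqrt{2z}\big)\le e^{-z}$ for $z>0$.*

**Theorem A.3** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $X_j\in\mathbb R^d$ be predictable, let $\eta_j$ be adapted and conditionally $\sigma$-sub-Gaussian, and put $V_n=\lambda\mathbf I+\sum_{j\le n}X_jX_j^\top$. With probability at least $1-\delta$, for all $n$,*

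$$\Big\|\sum_{j\le n}X_j\eta_j\Big\|^2_{V_n^{-1}}\le\sigma^2\big(\log(\det V_n/\lambda^d)+2\log(1/\delta)\big).$$

Let $\operatorname{vol}(r)=\sum_{i\le r}\binom qi$.

**Theorem A.4** (Harper, 1966). *Let $r,j\ge0$ be integers, and let $\mathcal U\subseteq\{\pm1\}^q$ satisfy $|\mathcal U|\ge\operatorname{vol}(r)$. Then at least $\operatorname{vol}(r+j)$ points are within Hamming distance $j$ of $\mathcal U$.*

**Fact A.5** (entropy and Hoeffding bounds). *We have $\operatorname{vol}(q/100)\le e^{0.06q}$, and $\operatorname{vol}((1/2-z)q)\le2^qe^{-2z^2q}$ for $z>0$.*

## B. Missing Proofs in Section 5

### B.1. Size of a Level

*Proof of Lemma 5.2.* Suppose a round adds $j$ arms to level $s$. Then $j\le m\le w_s$, and $\det V_s$ is multiplied by at least

$$1+\sum_{i\in J_{t,s}}\|x_t(i)\|^2_{V_s^{-1}}\ge1+j/w_s\ge2^{j/w_s}.$$

Let $y=\sum_t|J_{t,s}|/(dw_s)$ and $a=w_s/\lambda_s=e^{2\nu_s}\ge64$. Bounding the final determinant through its trace gives

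$$2^{dy}\le\det V_s/\lambda_s^d\le(1+ay)^d.$$

The convex function $2^y-1-ay$ vanishes at $0$ and is positive at $y_0=2\log_2a$. Hence $y\le y_0\le6\nu_s$ and $1+ay\le2^{y_0}=e^{4\nu_s}$. ∎

### B.2. High-Probability Event

*Proof of Lemma 5.3.* Fix $s$ and put $\delta_s=\delta/(2s^2)\ge\delta/(5\nu_s^2)$. Let $V^t$ be the value of $V_s$ at the start of round $t$, and let $Z^t=\sum_{t'<t}\sum_{i\in J_{t',s}}x_{t'}(i)\eta_{t'}(i)$. We show that, with probability at least $1-\delta_s$,

$$|x_t(i)^\top(V^t)^{-1}Z^t|\le10\sigma\sqrt{\iota_s}\,\|x_t(i)\|_{(V^t)^{-1}}\quad\text{for all }t,i.\tag{8}$$

This suffices. An arm updated in step (d) has $\|x_t(i)\|_{(V^t)^{-1}}\le w_s^{-1/2}$. Its estimation error, including the ridge bias, is then at most $(10\sigma\sqrt{\iota_s}+M\sqrt{\lambda_s})/\sqrt{w_s}\le\varepsilon_s/2$. Projection is monotone, so its interval keeps containing $\mu_t(i)$. Finally, $\sum_s\delta_s\le\delta$.

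*Adaptive model.* Theorem A.3 and Lemma 5.2 give $\|Z^t\|^2_{(V^t)^{-1}}\le\sigma^2(4d\nu_s+2\log(1/\delta_s))\le100\sigma^2\iota_s$. Cauchy–Schwarz gives (8).

*Oblivious model.* Draw an independent copy of the whole noise array for each level, and use the level-$r$ copy for arms in $J_{t,r}$. Each arm is assigned to at most one level per round, before its noise is seen, so the law of the process is unchanged.

The sets $J_{t,1},\dots,J_{t,s}$ are computed from $V_1,\dots,V_s$ and $b_1,\dots,b_{s-1}$. By induction on $t$, they are functions of the arrays of levels below $s$. Condition on those arrays. Then every $V^t$ is deterministic, and the $Z^t$ are partial sums of independent noises with fixed coefficients. We use whichever of the next two arguments attains the minimum in $\iota_s$.

First, the squared noise coefficients in $x^\top(V^t)^{-1}Z^t$ sum to at most $\|x\|^2_{(V^t)^{-1}}$. Fact A.2 and a union bound over $t$, $i$ and signs give (8), because

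$$2\log(2NT/\delta_s)\le100\big(\log(NT)+\log(\nu_s/\delta)\big).$$

Second, group the rounds into epochs by the value of $\lfloor\log_2(\det V^t/\lambda_s^d)\rfloor$. By Lemma 5.2 there are at most $7d\nu_s$ epochs. Let $W$ be the last matrix of an epoch. Throughout the epoch, $V^t\preceq W$ and $\det W\le2\det V^t$, so $W\preceq2V^t$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with $|\mathcal N|\le5^d$. Then

$$\|Z^t\|_{(V^t)^{-1}}\le2\sqrt2\max_{u\in\mathcal N}u^\top W^{-1/2}Z^t.$$

For each $u$, the squared noise coefficients up to the end of the epoch sum to at most one. Fact A.2 and a union bound over epochs and net points give, with probability at least $1-\delta_s$ and for all $t$,

$$\|Z^t\|^2_{(V^t)^{-1}}\le16\sigma^2\log(7d\nu_s5^d/\delta_s)\le100\sigma^2\big(d+\log(\nu_s/\delta)\big).$$

Cauchy–Schwarz gives (8). ∎

## C. Missing Proofs in Section 6

We prove Lemma 6.2.

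### C.1. Information before an Escape

Fix a phase $h=(j,s)$ and condition on all digits except $v=v_{j,s}$. Let $\mathcal H_h$ be the history, including the learner's randomness, up to the end of phase $h$. If the chain of $h$ escapes by then, stop the history at the escape round, after the action and before the rewards.

The features in $\mathcal H_h$ do not depend on $v$. By (6), $v$ affects only the rewards of challengers in phases $(j,r)$ with $r\le s$. It adds $\langle z,v\rangle$ to the mean of label $u$, where $z=\varepsilon\gamma^{s-r}u/q$.

In $\mathcal H_h$, each phase of the current chain contributes at most $\frac32mn+k\cdot\frac{nm}k=\frac52mn$ challenger rewards. A phase of an earlier chain in block $j$ contributes at most $kn$, and has $s-r\ge\ell$. Summing over these rewards, $\Gamma=\sum zz^\top$ always satisfies

$$\operatorname{tr}\Gamma\le\frac{\varepsilon^2}{q}\cdot\frac{\frac52mn+kn\gamma^{2\ell}}{1-\gamma^2}\le\frac{4mn\varepsilon^2}q\le\Lambda.\tag{9}$$

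The same reward model defines a law $\mathbb P_v$ of $\mathcal H_h$ for every $v\in\mathbb R^q$. Its density with respect to $\mathbb P_0$ is

$$L(v)=\exp\big(\langle Y,v\rangle-\tfrac12v^\top\Gamma v\big),$$

where $Y$ is the sum of the vectors $z$, each multiplied by the deviation of its reward from the mean under $\mathbb P_0$.

### C.2. Case I

Let $\mathcal E_h$ be the event that no violation occurs before phase $h$ and that the chain of $h$ escapes in phase $h$. The signs of earlier advantages are the earlier digits. So $\mathcal E_h$ is determined by $\mathcal H_h$ and the other digits.

Let $p_h^\pm$ be the probability of $\mathcal E_h$ given that the digit of $h$ is $\pm1$. If $\mathcal E_h$ occurs and that digit is $-1$, the first violation lies in phase $h$. These events are disjoint, so $\sum_hp_h^-\le2\delta$.

Writing $\xi$ for the noises under $\mathbb P_{-1}$,

$$(L(1)/L(-1))^2=e^{4\sum z^2}\prod e^{4z\xi-8z^2}.$$

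The product is a stopped martingale of mean one. By (9), the left side has expectation at most $e^{4\Lambda}$. Cauchy–Schwarz gives $p_h^+\le e^{2\Lambda}\sqrt{p_h^-}$, and hence $\sum_hp_h^+\le e^{2\Lambda}\sqrt{2\delta H}$.

On $\mathsf{Safe}$, every escape occurs in a phase $h$ with digit $+1$ for which $\mathcal E_h$ holds. There are $H/\ell$ chains, with $H=\Omega(\tau)$ and $\ell\le1+\alpha$. Therefore

$$\mathbb E[F\,\mathbb 1(\mathsf{Safe})]\le\frac{\ell}{2H}e^{2\Lambda}\sqrt{2\delta H}=O\big((1+\alpha)e^{-\alpha/4}\big).$$

This is at most $1/100$, because $\alpha\ge\log(C/4)$.

### C.3. Cases II and III

**Short lists rarely contain the digit.** Let $\mathcal L\subseteq\mathcal V$ be a function of $\mathcal H_h$ with $|\mathcal L|/|\mathcal V|\le2^{1-q}e^{0.06q}$. Let $\bar L$ be the average of $L(g)$ over $g\sim\mathcal N(0,\mathbf I)$, so that $\mathbb E_0\bar L=1$. For $v\in\{\pm1\}^q$,

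$$\bar L=\frac{\exp\big(\frac12Y^\top(\mathbf I+\Gamma)^{-1}Y\big)}{\sqrt{\det(\mathbf I+\Gamma)}}\ge\frac{\exp\big(\langle Y,v\rangle-\frac12v^\top(\mathbf I+\Gamma)v\big)}{e^{\operatorname{tr}\Gamma/2}}\ge L(v)\,e^{-(q+\Lambda)/2}.$$

Since $v$ is uniform on $\mathcal V$ and $\Lambda=q/20$,

$$\mathbb P(v\in\mathcal L)=\frac1{|\mathcal V|}\mathbb E_0\sum_{v\in\mathcal L}L(v)\le2^{1-q}e^{0.585q}\le2e^{-q/10}.\tag{10}$$

We now construct such a list that contains $v$ whenever $\mathsf{Safe}$ holds and the chain escapes in phase $h$. If the chain does not escape in that phase, the list is empty.

**Case II.** The escape round plays more than $3m/2$ challengers. On $\mathsf{Safe}$, at most $m$ of them have a label other than $v$. Let $\mathcal L$ consist of the labels carried by more than one third of these challengers. It contains $v$ on $\mathsf{Safe}$, and $|\mathcal L|\le2$. The size condition follows from $|\mathcal V|\ge2^qe^{-0.06q}$.

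**Case III.** Let $\mathcal U$ be the set of labels shown in the bold rounds of phase $h$, up to and including the escape. Each label appears $n2^{-q}$ times in the phase, so $|\mathcal U|>2^qe^{-\kappa}$. Put $r=\lfloor0.496q\rfloor$. Since $q\ge C\kappa/16$, Fact A.5 gives $|\mathcal U|\ge\operatorname{vol}(r)$.

On $\mathsf{Safe}$, every $u\in\mathcal U$ has nonnegative advantage, so $\langle u,v\rangle\ge-0.008q$ by (6). Thus $v$ belongs to

$$\mathcal L=\{v'\in\{\pm1\}^q:-v'\text{ has Hamming distance at least }r\text{ from }\mathcal U\}.$$

By Theorem A.4 and Fact A.5,

$$|\mathcal L|\le2^q-\operatorname{vol}(2r-1)=\operatorname{vol}(q-2r)\le\operatorname{vol}(q/100)\le e^{0.06q},$$

so the size condition holds.

In both cases, sum (10) over the $\ell$ phases of a chain. The probability that the chain escapes and $\mathsf{Safe}$ holds is at most $2\ell e^{-q/10}\le2(1+\kappa)e^{-C\kappa/160}\le1/100$. Averaging over chains proves Lemma 6.2. ∎
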